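\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE \bf A Short Proof of Practical Stability for\\
Barrier-Based Formation Control of Open Multi-Robot Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability result of \c{S}ekercio\u{g}lu,
De Carli and Dimarogonas for open teams of double integrators under distance
constraints. A linear change of variables removes the barrier gradient from the
velocity-error dynamics. What remains is a stable linear filter driven by the
formation error, which the constraints keep bounded. This yields constraint
invariance and uniform practical stability of the admitted team from every
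admissible initial state and for every positive average dwell time. We work in
the original switched model, with finitely many connected modes and admissible
resets with bounded impulses. For temporarily relaxed edges we use a growth
condition that is weaker than the bound used in the original proof, and we
verify it for the logarithmic barrier proposed there. No gradient-dominance
inequality, saddle-point analysis or stability theorem for switched systems is
needed.
\end{abstract}

\section{INTRODUCTION}

In an open multi-robot system (OMRS), the membership of the team changes during
the mission. A formation controller for such a team must keep neighboring robots
apart and within sensing range, while every arrival or departure resets the
error state and may change its dimension.

Xue \emph{et al.}~\cite{xue} described open networks as switched systems of
varying dimension and gave a multiple-Lyapunov-function criterion for their
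practical stability. The framework was applied to first-order agents with
barrier-Lyapunov functions (BLFs) in~\cite{restrepo}, and to signed digraphs
in~\cite{signed}. \c{S}ekercio\u{g}lu, De Carli and Dimarogonas~\cite{source}
treated double integrators, using a backstepping controller and a
reconfiguration mechanism that temporarily relaxes the range constraint on new
edges. Their main result, \cite[Prop.~1]{source}, asserts uniform practical
stability and invariance of the constraints.

The argument in~\cite{source}, the only one we know of, follows the barrier
energy across all switches. It needs a gradient-dominance inequality
$W\le\kappa_2|\nabla W|^2$ for the potential $W$, a bound on the energy added at
each switch, and confinement below the saddle level of $W$. It then invokes
\cite[Thm.~1]{xue}. The confinement is delicate, since the inequality fails at
the saddle and the statement allows arbitrary initial velocities.

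In this paper, the energy is used only within a single mode, to show that the
constraints hold. Stability then follows from a linear computation: the barrier
gradient enters the position and velocity equations through the same vector, so
it can be eliminated. Under the assumptions of Sections~II and~III, this
proves \cite[Prop.~1]{source} without its restrictions on the initial
energy, the jump energy and the size of the dwell time.

The tools are classical. The new variable is the internal state of the
Byrnes--Isidori form. The principle that a constrained output bounds the
internal state of a minimum-phase system comes from funnel
control~\cite{irs,survey}, and has been used for networks in~\cite{lee}. Summing
impulses under an average dwell time is standard~\cite{hlt}, and the invariance
step is the usual BLF argument~\cite{restrepo,source}. Our contribution is to
observe that the closed loop of~\cite{source} has this minimum-phase structure.

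\textit{Notation:} We write $|\cdot|$ for the Euclidean norm and the matrix norm
it induces. Inequalities between symmetric matrices refer to the semidefinite
order. Mode indices are dropped when the mode is fixed.

\section{MODEL AND PROBLEM FORMULATION}

Sections~II and~III recall the setting of~\cite{source}. A right-continuous
signal $\sigma$ selects the mode $\phi\in\mathcal P$ and switches at times
$t_1<t_2<\cdots$ after the initial time $t_0$. In mode $\phi$ the team has
$N_\phi$ robots, with
\[
\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i,v_i,u_i\in\mathbb R^3 .
\]

\subsection{Interaction topology and inter-robot constraints}

Each mode has an undirected graph $\mathcal G_\phi$ of \emph{established} edges
and a possibly empty set $\mathcal E^{\rm p}_\phi$ of \emph{prospective} edges
between its robots. For an edge $k=(i,j)$, put $\delta_k=x_i-x_j$ and
$d_k=|\delta_k|$. A prospective edge carries a relaxation state $\rho_k\ge0$;
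for an established edge we set $\rho_k=0$. A state is \emph{admissible} if, on
every edge,
\begin{equation}\label{eq:adm}
d_k>d_{\min},\qquad s_k:=d_{\max}+\rho_k-d_k>0,
\end{equation}
where $0<d_{\min}<d_{\max}$. On the established edges, \eqref{eq:adm} defines
the constraint set $\mathcal I_\phi$ of~\cite{source}.

\begin{ass}\label{a:modes}
The set $\mathcal P$ is finite, every $\mathcal G_\phi$ is connected, and the
initial state is admissible.
\end{ass}

\subsection{Problem formulation}

The desired formation assigns to each edge a displacement $\delta_{d,k}$ with
$d_{\min}<|\delta_{d,k}|<d_{\max}$. The edge error is
$e_k=\delta_k-\delta_{d,k}$. We must show that \eqref{eq:adm} is preserved and
that the error state $\chi$, defined in Section~IV-A, has the following property.

\begin{defin}[{\cite[Def.~1]{xue}}]\label{d:ups}
The origin is \emph{uniformly practically stable} if there are
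$\beta\in\mathcal{KL}$ and $\epsilon\ge0$ such that
\[
|\chi(t)|\le\beta(|\chi(t_0)|,t-t_0)+\epsilon,\qquad t\ge t_0,
\]
for all initial states and switching signals under consideration.
\end{defin}

\section{CONTROL DESIGN}

\subsection{Constrained formation control}

Each edge has a $\mathcal C^1$ potential
$W_k(e_k,\rho_k)\ge\frac12|e_k|^2$, defined where \eqref{eq:adm} holds. It tends
to infinity as $(e_k,\rho_k)$ approaches a point with $d_k=d_{\min}$ or $s_k=0$.
Let $W=\sum_kW_k$, summed over edges of both kinds, and let $g=\nabla_xW$ be its
gradient in the stacked positions. The controller of~\cite{source} is
\begin{equation}\label{eq:u}
v^*=-k_1g,\quad \tilde v=v-v^*,\quad u=-K\tilde v-g+\dot v^* .
\end{equation}
Here $K=k_2(L\otimes I_3)+k_3I$, the gains $k_1,k_2,k_3$ are positive, and $L$
is the graph Laplacian. In particular, $K\ge k_3I$.

\subsection{Open-team reconfiguration}

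On a prospective edge, the relaxation obeys
\begin{equation}\label{eq:rho}
\dot\rho_k=\max\bigl\{[-c_\rho]^+_{\rho_k},\ \dot d_k-\lambda_\rho s_k\bigr\},
\end{equation}
where $c_\rho,\lambda_\rho>0$, and $[-c_\rho]^+_{\rho_k}$ equals $-c_\rho$ if
$\rho_k>0$ and $0$ if $\rho_k=0$. At admissible states this gives
\begin{equation}\label{eq:rhob}
-c_\rho\le\dot\rho_k\le|\dot d_k|,\qquad \dot s_k\ge-\lambda_\rho s_k .
\end{equation}
The relaxation injects the power
\[
p:=\sum_{k\in\mathcal E^{\rm p}_\phi}
\frac{\partial W_k}{\partial\rho_k}\,\dot\rho_k .
\]

\begin{ass}\label{a:relax}
Along each solution, on each bounded time interval without switches,
$p\le C(1+W)$ for some constant $C$, which may depend on the solution and the
interval.
\end{ass}

This is automatic when there are no prospective edges. The proof
in~\cite{source} uses the stronger property that $p\le\varsigma$ for a constant
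$\varsigma$. Lemma~\ref{l:log} below verifies Assumption~\ref{a:relax} for the
explicit barrier of that paper.

Admissions, departures and edge activations occur at the switching instants.
They are described by the reset model \cite[Eq.~(34)]{source}, of which we use
only the following properties.

\begin{ass}\label{a:reset}
Resets take admissible states to admissible states, and
\[
\tilde v(t_l)=\Xi_l\,\tilde v(t_l^-)+\Phi_l,\qquad
|\Xi_l|\le1,\quad|\Phi_l|\le\bar\Phi .
\]
\end{ass}

\section{STABILITY ANALYSIS}

\subsection{Edge-based formulation}

Following~\cite{zelazo,source}, fix a spanning tree of each $\mathcal G_\phi$.
Let $e$ stack the errors of the tree edges, and let $E$ be the Kronecker product
of the tree's incidence matrix with $I_3$, oriented so that $\dot e=E^\top v$.
The matrix $E$ has full column rank. Every $\delta_k$ is an affine function of
$e$, so $W$ is a function of $(e,\rho)$. Between switches, the error state
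$\chi=(e,\tilde v)$ satisfies
\begin{equation}\label{eq:cl}
\begin{aligned}
\dot e&=E^\top(\tilde v-k_1g),\\
\dot{\tilde v}&=-K\tilde v-g,\qquad g=E\,\nabla_eW .
\end{aligned}
\end{equation}
This is the closed loop \cite[Eq.~(33)]{source}. As there, its coordinates
describe the vertices of $\mathcal G_\phi$, and a joining robot enters the state
at the reset that admits it; see Remark~\ref{r:join}.

Solutions are locally absolutely continuous between switches. The system
\eqref{eq:rho}, \eqref{eq:cl} is a continuous vector field projected onto the
closed convex set $\{\rho\ge0\}$, and such systems have local
solutions~\cite[Ch.~5]{aubin}. Uniqueness is not needed.

\subsection{Stability under topology switching}

A signal has \emph{transition-dependent average dwell times}
$\tau_{\phi,\hat\phi}>0$ if, on each interval $[s,t]$, it makes at most
$\hat N_{\phi,\hat\phi}+T_\phi(s,t)/\tau_{\phi,\hat\phi}$ transitions from
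$\hat\phi$ to $\phi$. Here $T_\phi(s,t)\le t-s$ is the time spent in mode $\phi$,
and the $\hat N_{\phi,\hat\phi}\ge0$ are fixed. Summing over all pairs shows
that the number of switches in $[s,t]$ satisfies
\begin{equation}\label{eq:adt}
n(s,t)\le n_0+\nu\,(t-s),
\end{equation}
with $n_0=\sum\hat N_{\phi,\hat\phi}$ and $\nu=\sum1/\tau_{\phi,\hat\phi}$. In
\cite[Def.~2]{xue} the count is imposed on intervals that start at a switching
instant, which gives \eqref{eq:adt} after adding one to $n_0$.

\begin{prop}\label{p:main}
Consider the closed loop \eqref{eq:rho}, \eqref{eq:cl} under
Assumptions~\ref{a:modes}--\ref{a:reset}, with $\sigma$ satisfying
\eqref{eq:adt} for some $n_0,\nu\ge0$.
\begin{enumerate}
\item[(i)] Every maximal solution exists and is admissible for all $t\ge t_0$.
In particular, the constraint sets $\mathcal I_\phi$ are forward invariant.
\item[(ii)] There is a constant $\epsilon$, independent of the initial state
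and depending on $\sigma$ only through $n_0$ and $\nu$, such that for all
$t\ge t_0$,
\begin{equation}\label{eq:main}
|\chi(t)|\le\exp(-k_3(t-t_0))\,|\chi(t_0)|+\epsilon .
\end{equation}
Hence the origin is uniformly practically stable.
\end{enumerate}
\end{prop}

In \cite[Prop.~1]{source}, invariance and practical stability are stated for
initial states in $\mathcal S_\phi\times\mathbb R^{3N_\phi}$, where
$\mathcal S_\phi=\{W\le c\}$ and $c$ is below the saddle level. That statement
also requires $\tau_{\phi,\hat\phi}\ge\ln2/\gamma_\phi$, for certain rates
$\gamma_\phi>0$, and a smallness condition on the jump energy $\Theta$. It is the
case $\nu=\sum_{\phi,\hat\phi}\gamma_\phi/\ln2$ of Proposition~\ref{p:main},
restricted to those initial states.

\begin{proof}
(i) Consider a solution on a bounded interval $[t_l,T)$ without switches, and
let $V=W+\frac12|\tilde v|^2$. By \eqref{eq:cl} and Assumption~\ref{a:relax},
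\begin{equation}\label{eq:V}
\begin{aligned}
\dot V&=-k_1|g|^2-\tilde v^\top K\tilde v+p\\
&\le-k_1|g|^2+C(1+V).
\end{aligned}
\end{equation}
By Gr\"onwall's inequality $V$ is bounded, and then $|g|^2$ is integrable. Thus
$v=\tilde v-k_1g$ is integrable, and $\rho$ is bounded by \eqref{eq:rhob}. Since
$W$ diverges at the constraints, the solution stays in a compact set of
admissible states. It therefore has an admissible limit at $T$ and can be
continued, through a reset if $T=t_{l+1}$. By \eqref{eq:adt} the switching
instants do not accumulate, so (i) follows.

(ii) In each mode, define
\[
Q=\tfrac1{k_1}E(E^\top E)^{-1},\quad A=K+QE^\top,\quad z=\tilde v-Qe .
\]
The matrix $A$ is symmetric and $A\ge k_3I$. Since $g$ lies in the range of $E$,
we have $k_1QE^\top g=g$. The gradient therefore cancels from the derivative
of $z$:
\begin{equation}\label{eq:z}
\dot z=-K\tilde v-g-QE^\top\tilde v+g=-Az-AQe .
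\end{equation}
The tree edges are established, so (i) gives
\[
|e|\le R:=2d_{\max}\max_\phi\sqrt{N_\phi-1}.
\]
Put $r=R\max_\phi|Q_\phi|$ and $a=\max_\phi|A_\phi|$. Then $|z-\tilde v|\le r$
at all times. The input in \eqref{eq:z} has norm at most $ar$, and by
Assumption~\ref{a:reset} a reset increases $|z|$ by at most $J:=2r+\bar\Phi$.
Variation of constants on successive intervals gives
\begin{equation}\label{eq:voc}
\begin{aligned}
|z(t)|\le{}&\exp(-k_3(t-t_0))\,|z(t_0)|+\frac{ar}{k_3}\\
&+J\sum_{t_0<t_l\le t}\exp(-k_3(t-t_l)).
\end{aligned}
\end{equation}
Write each summand as $\int_{t-t_l}^\infty k_3\exp(-k_3h)\,dh$. By
\eqref{eq:adt}, the sum equals
\begin{equation}\label{eq:sum}
\int_0^\infty k_3\exp(-k_3h)\,n(t-h,t)\,dh\le n_0+\frac{\nu}{k_3}.
\end{equation}
Finally, $|\chi|\le R+r+|z|$ and $|z(t_0)|\le|\chi(t_0)|+r$. Hence
\eqref{eq:main} holds with
\[
\epsilon=R+2r+\frac{ar}{k_3}+J\Bigl(n_0+\frac{\nu}{k_3}\Bigr).
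\]
\end{proof}

\begin{rem}\label{r:small}
Neither Definition~\ref{d:ups} nor \cite[Prop.~1]{source} prescribes the value
of $\epsilon$. Ours is at least the size $R$ of the constraint set, and
Proposition~\ref{p:lower} shows that a small value is impossible in general.
Where the inequalities used in~\cite{source} do hold, \eqref{eq:sum} also gives
a small bound. Suppose that, along a solution on $[t_0,t]$, we have
$W\le\kappa_2|\nabla_eW|^2$ and $p\le\varsigma$, and that each reset adds at
most $\omega$ to $W$. Then \eqref{eq:V} gives $\dot V\le-\gamma V+\varsigma$,
where
\[
\gamma=\min_\phi\min\{k_1\lambda_{\min}(E_\phi^\top E_\phi)/\kappa_2,\ 2k_3\}.
\]
So the positive part of $\sqrt V-\sqrt{\varsigma/\gamma}$ decays at rate at
least $\gamma/2$ between switches. By the triangle inequality, a reset adds at
most $J'=(\omega+\bar\Phi^2/2)^{1/2}$ to $\sqrt V$. Using \eqref{eq:sum} with
$\gamma/2$ in place of $k_3$, we obtain
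\[
\begin{aligned}
\sqrt{V(t)}\le{}&\exp(-\gamma(t-t_0)/2)\sqrt{V(t_0)}\\
&+\sqrt{\varsigma/\gamma}+J'(n_0+2\nu/\gamma).
\end{aligned}
\]
The last two terms vanish with $\varsigma$, $\omega$ and $\bar\Phi$, for any
dwell time.
\end{rem}

\begin{rem}\label{r:join}
One may enlarge the model by appending a robot that is still awaiting
admission, with one of its prospective edges as a tree edge. Part (i) and
Remark~\ref{r:small} then hold with the same proofs. Part (ii) holds with $R$
increased by any a priori bound on the error of that edge. We do not establish
such a bound; the closed loop \eqref{eq:cl} does not require one.
\end{rem}

\section{THE LOGARITHMIC BARRIER}

This section treats the recentered barrier used in \cite[Eq.~(43)]{source}. It
is not needed for the proof of Proposition~\ref{p:main}. For one edge, put
$y=d_k^2$, $y_0=|\delta_{d,k}|^2$, $D=(d_{\max}+\rho_k)^2$,
$h(y)=\ln\bigl(y/(y-d_{\min}^2)\bigr)$ and $\mu=-h'(y_0)/2>0$. The potential is
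\begin{equation}\label{eq:log}
W_k=\tfrac12|e_k|^2+\mu\ln\frac{D-y_0}{D-y}+\frac{h(y)-h(y_0)}{2(D-y_0)} .
\end{equation}

\begin{lem}\label{l:log}
The potentials \eqref{eq:log} satisfy Assumption~\ref{a:relax}.
\end{lem}

\begin{proof}
Let $\eta=(y-y_0)/(D-y_0)$, which is bounded and less than $1$. Let
$H=\frac12(h(y)-h(y_0))+\mu(y-y_0)$, which is nonnegative because $h$ is convex.
Then $W_k$ is a sum of three nonnegative terms:
\begin{equation}\label{eq:split}
W_k=\tfrac12|e_k|^2+\mu\bigl(-\ln(1-\eta)-\eta\bigr)+\frac{H}{D-y_0}.
\end{equation}
Differentiating, and using $D-y\ge s_k\sqrt D$, we get
\[
\begin{aligned}
0\le-\frac{\partial W_k}{\partial\rho_k}
&=\frac{2\mu\eta^2\sqrt D}{D-y}+\frac{2\sqrt D\,H}{(D-y_0)^2}\\
&\le\frac{2\mu\eta^2}{s_k}+\frac{2d_{\max}}{d_{\max}^2-y_0}\,W_k .
\end{aligned}
\]
By \eqref{eq:rhob}, $\dot\rho_k\ge-c_\rho$, and $1/s_k$ is bounded on bounded
intervals without switches. Hence $p\le C(1+W)$ on such intervals.
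\end{proof}

The next example shows that the ultimate bound on
$\mathcal S_\phi\times\mathbb R^{3N_\phi}$ need not be small, even when no
switch occurs.

\begin{prop}\label{p:lower}
Consider two robots joined by one established edge with potential
\eqref{eq:log}, without switching. For every $c>0$ and all sufficiently large
$k_1$, some solution with $W(e(0))<c$ satisfies
\[
\liminf_{t\to\infty}|e(t)|\ge|\delta_d|+d_{\min}.
\]
\end{prop}

\begin{proof}
We use a shooting argument of Wa\.zewski type. Let $w=E^\top\tilde v$ and
$\alpha=2k_2+k_3+1/k_1$. By \eqref{eq:z}, $\frac{d}{dt}(w-e/k_1)=-\alpha w$.
Since $|e|\le2d_{\max}$, variation of constants gives
\[
|w(t)-\exp(-\alpha t)w(0)|\le4d_{\max}/k_1 .
\]
The barrier is radial, so $\dot\delta$ differs from $F:=w+2k_1\delta_d$ by a
multiple of $\delta$. Choose coordinates in a plane containing $\delta_d$, and
initial data in that plane, such that
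\[
\begin{aligned}
\delta_d&=|\delta_d|(\cos\theta_0,-\sin\theta_0),\\
\delta(0)&=|\delta_d|(\cos\theta_0,\sin\theta_0),\qquad w(0)=(b,0).
\end{aligned}
\]
Here $b\in\mathbb R$, and $\theta_0\in(0,\pi/4)$ is so small that $W(e(0))<c$.
The relative motion stays in the plane, and the polar angle $\theta$ of $\delta$
obeys
\[
|\delta|\,\dot\theta=F_2\cos\theta-F_1\sin\theta .
\]
Take $k_1$ so large that $f:=k_1|\delta_d|\sin\theta_0\ge4d_{\max}/k_1$. Then
$-3f\le F_2\le-f$ at all times, so $\theta$ crosses the endpoints of $(0,\pi)$
transversally. The values of $b$ for which $\theta$ first exits through $0$, and
those for which it first exits through $\pi$, thus form disjoint open sets.

Both sets are nonempty. Let $T=2\pi d_{\max}/f$. For large positive $b$ we have
$F_1\ge0$ on $[0,T]$, so $|\delta|\dot\theta\le-f/2$ while
$\theta\in[0,\theta_0]$, and $\theta$ reaches $0$. For large negative $b$ we have
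$-F_1\ge4f/\sin\theta_0$ on $[0,T]$, so $|\delta|\dot\theta\ge f/2$ while
$\theta\in[\theta_0,\pi]$, and $\theta$ reaches $\pi$.

Since $\mathbb R$ is connected, some $b$ gives $\theta(t)\in(0,\pi)$ for all $t$.
For this solution, $e$ stays bounded away from $0$. By \eqref{eq:V} with $p=0$
and LaSalle's principle, $e$ approaches the set of nonzero critical points of
$W$. At a critical point, $\delta$ is collinear with $\delta_d$. By
\eqref{eq:split}, the radial derivative of $W$ on the ray through $\delta_d$ has
the sign of $|\delta|-|\delta_d|$. So every nonzero critical point lies on the
opposite ray, where $|e|=|\delta_d|+|\delta|>|\delta_d|+d_{\min}$.
\end{proof}

\section{CONCLUSIONS}

In the switched model of~\cite{source}, the constraints bound the formation
error, and the formation error bounds the velocity error through the linear
filter \eqref{eq:z}. Under Assumptions~\ref{a:modes}--\ref{a:reset}, these two
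facts give invariance and uniform practical stability from all admissible
initial states and for every positive average dwell time. The critical points of
the barrier play no part in this conclusion, although they can prevent the
ultimate bound from being small.

\end{document}
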